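# The Price of Parsimony in Nonnested Model Averaging

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Zhang, Zou, Liang, and Carroll (2020) combined parsimony with asymptotic optimality for nested candidate models and left the nonnested case open. We study how far any estimator can carry this extension, for normal errors of known variance and a fixed candidate list that includes the full model. Parsimony at level $\alpha$ is required uniformly in the mean and refers to the population least squares coefficients. Its price is governed by a geometric constant $\kappa$. This constant equals one for nested models, equals a Vapnik–Chervonenkis dimension for orthogonal predictors, and can be arbitrarily large with two correlated predictors. We show that any estimator can be made parsimonious while multiplying its oracle bound by $1+\delta$ and adding $O\{\delta^{-2}\sigma^2\kappa\log(k/\alpha)\}$, where $k$ counts the candidates that are not intersections of larger ones. The number of predictors $d$ does not otherwise enter. If $\log k=o\{\log(1/\alpha)\}$ and $d=o\{\kappa\log(1/\alpha)\}$, the minimax regret of parsimonious estimators is asymptotic to $2\sigma^2\kappa\log(1/\alpha)$. If $\alpha\to0$, $\alpha\le k^{-2}$, and the optimal risk dominates $\sigma^2d$, then parsimony and asymptotic optimality are compatible if and only if it also dominates $\sigma^2\kappa\log(1/\alpha)$.

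**KEYWORDS:** Asymptotic optimality; Minimax lower bound; Nonnested models; Parsimony; Vapnik–Chervonenkis dimension.

## 1. Introduction

Since Hansen (2007), least squares model averaging has mainly been justified by asymptotic optimality, which compares an estimator with the smallest risk $\xi_n$ attainable by fixed weights. For nonnested candidates, this theory was developed by Wan, Zhang, and Zou (2010), Bellec (2018), Peng (2025, 2026), and Cui and Yang (2026), among others. It does not guarantee exact zeros among the estimated coefficients.

Zhang et al. (2020) added that requirement. Their parsimonious model averaging (PMA) uses a diverging penalty factor $\phi_n$ to remove overfitted models, and its optimality is proved under $\phi_nd_n/\xi_n\to0$, where $d_n$ is the total number of predictors. Fang, Yuan, and Tian (2023) and Xu and Zhang (2024) refined the theory, again for nested models. Zhang et al. (2020, Section 4) asked for an extension to general nonnested models.

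It is known that consistent selection increases worst-case risk (Yang 2005; Leeb and Pötscher 2008), and van der Pas and Grünwald (2018) studied the size of the increase for two nested models. Peng, Li, and Yang (2025) and Peng (2025) gave limits on attaining the all-subset averaging risk, with no parsimony constraint. To our knowledge, it has not been determined how the cost of parsimony depends on the candidate list and the design. Our results address four aspects of this question, for normal errors with known variance.

(a) (*Lower bounds*) A parsimonious estimator is forced into the intersection of all candidates that lie close to the mean. For nonnested models, that intersection can be much farther away than any of them. A constant $\kappa$ measures this effect.

(b) (*Attainability*) We give an explicit procedure that makes any pilot estimator parsimonious, for every design and list. The added risk involves the number of predictors only through $\kappa$ and the logarithm of the number of candidates.

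(c) (*The sharp condition*) The quantity $\log(1/\alpha)$ plays the role of $\phi_n$. When $d_n/\xi_n\to0$ and $\alpha$ is small enough, the necessary and sufficient condition is obtained by replacing $d_n$ with $\kappa$ in $\phi_nd_n/\xi_n\to0$. The original condition cannot be weakened for all subsets of orthogonal predictors. For equicorrelated predictors, $d_n$ must be replaced with $d_n^2$.

(d) (*Very large lists*) For orthogonal predictors, the price is the Vapnik–Chervonenkis (VC) dimension of the intersections of the candidates, up to logarithmic factors, however many candidates there are.

Section 2 states the results, Section 3 works out examples, and Section 4 discusses their limits. The proofs of the results in Section 2 are in the Appendix.

## 2. Estimation and Main Results

Let
$$
y=\mu+\epsilon,\qquad \mu\in\mathbb R^n,\qquad \epsilon\sim\mathrm{Normal}(0,\sigma^2I_n),
$$
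with $\sigma^2$ known. The nonrandom predictor matrix $X=[x_1,\ldots,x_d]$ has rank $d<n$, column space $M$, and projection matrix $P$. Define $\beta$ by $P\mu=X\beta$, and put $\mu_\perp=\mu-P\mu$. Everything except $\sigma^2$ may depend on $n$. Limits are as $n\to\infty$, and $C$ denotes absolute constants.

### 2.1. Candidate Models and Parsimony

The candidates are distinct sets $S_1,\ldots,S_q\subseteq\{1,\ldots,d\}$, $q\ge2$, one of which is the full model. Let $M_j$ and $P_j$ be the column space and projection matrix of $S_j$.

Call a candidate *irreducible* if it is the full model or is not an intersection of strictly larger candidates. We number the irreducible candidates $1,\ldots,k$, with $S_k$ the full model. Every candidate is an intersection of irreducible ones. For the list of all subsets, $q=2^d$ and $k=d+1$.

For $w$ in the unit simplex, write $P(w)=\sum_{j=1}^qw_jP_j$. The optimal averaging risk is
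$$
\xi(\mu)=\min_w\big[\|\mu-P(w)\mu\|^2+\sigma^2\mathrm{tr}\{P^2(w)\}\big].
$$
It satisfies
$$
\xi(\mu)=\|\mu_\perp\|^2+\xi(P\mu),\qquad \xi(P\mu)\le\sigma^2d,\qquad \xi(c\mu)\le\xi(\mu)\quad(0\le c\le1). \tag{1}
$$
An estimator is any statistic $\widehat\mu=X\widehat\beta$, possibly randomized. Its risk is
$$
\mathcal R(\widehat\mu,\mu)=\|\mu_\perp\|^2+\mathcal E(\widehat\mu,\mu),\qquad \mathcal E(\widehat\mu,\mu)=E\|\widehat\mu-P\mu\|^2 .
$$

Call $S_j$ *correct* if it contains the support of $\beta$, and let $\mathcal A(\mu)$ be the intersection of the correct candidates. This is the smallest correct model whenever one exists. For $0<\alpha\le1/16$, an estimator is *$\alpha$-parsimonious* if
$$
\Pr\{\widehat\beta_i=0\text{ for all }i\notin\mathcal A(\mu)\}\ge1-\alpha\quad\text{for every }\mu\in\mathbb R^n. \tag{2}
$$
For estimators that depend on $y$ only through $X^{\mathrm T}y$, such as PMA with known variance, it is equivalent to require (2) only for $\mu\in M$.

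**Remark 1.** For nested models, PMA has this uniform property. It minimizes $\|y-P(w)y\|^2+\phi_n\sigma^2\sum_jw_j|S_j|$. Suppose the largest model $j$ with positive weight strictly contains the smallest correct model $j^*$. Moving weight from $j$ to $j^*$ cannot lower the criterion, so
$$
\|(P_j-P_{j^*})\epsilon\|^2\ge\phi_n\sigma^2(|S_j|-|S_{j^*}|)/2.
$$
Summing chi-squared tail bounds over $j$ gives (2) with $\log(1/\alpha)\sim\phi_n/4$.

### 2.2. The Geometry of the Candidate List

For $x\in M$ and $s>0$, define
$$
M(x,s)=\bigcap\{M_j:\mathrm{dist}(x,M_j)\le s\},\qquad \Pi(x,s)=\mathrm{dist}^2\{x,M(x,s)\},\qquad \kappa=\sup_{x\in M}\Pi(x,1).
$$
The intersection is unchanged if only irreducible candidates are used. The function $\Pi$ is nondecreasing in $s$, and $\Pi(cx,cs)=c^2\Pi(x,s)$ for $c>0$. Hence $\Pi(x,s)\le\kappa s^2$. The number $\kappa^{1/2}$ is a linear regularity constant in the sense of Hoffman (1952) and Bauschke and Borwein (1996).

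Call a set $B$ of predictors *shattered* if each $i\in B$ is omitted by some candidate that contains $B\setminus\{i\}$. Equivalently, every subset of $B$ is the trace on $B$ of an intersection of candidates. Let $V$ be the largest size of a shattered set. Thus $V$ is the VC dimension of the intersections, and $1\le V<k$.

Let $\lambda_1$ and $\lambda_2$ be the smallest and largest eigenvalues of $X^{\mathrm T}X$, after any convenient scaling of the columns, and put $\chi=\lambda_2/\lambda_1$.

**Lemma 1.** The supremum defining $\kappa$ is attained, and $\max(1,V/\chi)\le\kappa\le\chi V$. In particular, $\kappa=V$ for orthogonal predictors. For nested candidates, $\kappa=1$ in every design.

### 2.3. Lower Bounds

Let $z_a$ be the upper $a$ quantile of the standard normal distribution.

**Theorem 1 (Lower bounds).** Let $\widehat\mu$ be $\alpha$-parsimonious.

(i) If $0<\varepsilon<1$ and $s=z_\alpha-z_{\varepsilon/k}>0$, then for every $\mu$,
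$$
\mathcal E(\widehat\mu,\mu)\ge(1-\varepsilon)\,\Pi(P\mu,\sigma s).
$$
For a suitable $P\mu$, the right side equals $(1-\varepsilon)\sigma^2\kappa s^2$.

(ii) For every $\mu_\perp$ and every shattered set $B$ of size $V$, there is a $\beta$ supported on $B$ such that
$$
\mathcal E(\widehat\mu,X\beta+\mu_\perp)\ge\frac{\sigma^2}{32\chi}\,V\log(V/\alpha).
$$

Part (i) covers every design but is informative only for small $\alpha$. Part (ii) also covers fixed $\alpha$. The proofs use the change-of-measure idea of Yang (2005) and Leeb and Pötscher (2008), and the mixture method for testing problems (see, e.g., Baraud 2002).

### 2.4. Making Any Estimator Parsimonious

Testing each candidate by its residual sum of squares detects only departures whose size grows with $d$. Testing along a direction supplied by a pilot estimator avoids this. However, projecting onto one candidate changes the direction that must be tested for another. We therefore update all directions continuously while the data are revealed.

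Fix $t\in(0,1)$ and a nonrandomized pilot $\widetilde\mu$ with finite risk. Let $Z$ be a standard Brownian bridge in $\mathbb R^n$, independent of $y$. Then
$$
Y(u)=uy+\sigma Z(u),\qquad 0\le u\le1,
$$
is a Brownian motion with drift $\mu$ and variance parameter $\sigma^2$. Put $a=t^{-1/2}\widetilde\mu\{t^{-1/2}Y(t)\}$ and $N_j=P-P_j$. For positive $\omega_1,\ldots,\omega_k$, define
$$
m=\Big\{I_n+t\sum_{j<k}\frac{\omega_j}{\omega_k}N_j\Big\}^{-1}a,\qquad g_j=-tN_jm\quad(j<k),\qquad g_k=a-m. \tag{3}
$$
Thus $m\in M$ is the pilot, shrunk toward each candidate according to that candidate's weight. Starting from $\omega_j(t)=1/k$, let the weights evolve on $[t,1]$ by
$$
d\omega_j=\sigma^{-2}\omega_j\,g_j^{\mathrm T}(dY-m\,du),\qquad j=1,\ldots,k. \tag{4}
$$
Finally, set
$$
\overline m=E\Big\{\frac1{1-t}\int_t^1m(u)\,du\ \Big|\ y\Big\},\qquad
\tau^2=\frac{2\sigma^2\{\log(1/\alpha)+2t^{-1}\log k\}}{(1-t)(1-t/2)^2},
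$$
and let $\widehat\mu$ be the projection of $\overline m$ onto $M(\overline m,\tau)$. This estimator is nonrandomized.

The choice (3) gives $\sum_j\omega_jg_j=0$, so the total weight is conserved. This fixed-point device comes from defensive forecasting (Vovk, Takemura, and Shafer 2005) and from regret minimization against transformations (Blum and Mansour 2007; Gordon, Greenwald, and Marks 2008). Averaging over time is the progressive mixture idea used by Yang (2001).

**Lemma 2.** For every $\mu$,
$$
\mathcal E(\overline m,\mu)\le t^{-1}\mathcal E(\widetilde\mu,t^{1/2}\mu)+\frac{2\sigma^2\log k}{1-t}.
$$
If $j<k$ is correct, then $\Pr\{\mathrm{dist}(\overline m,M_j)>\tau\}\le\alpha/k$.

**Theorem 2 (Attainability).** For every design and candidate list, $\widehat\mu$ is $\alpha$-parsimonious and
$$
\mathcal E^{1/2}(\widehat\mu,\mu)\le\Big\{t^{-1}\mathcal E(\widetilde\mu,t^{1/2}\mu)+\frac{2\sigma^2\log k}{1-t}\Big\}^{1/2}+\kappa^{1/2}\tau. \tag{5}
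$$
If $\mathcal R(\widetilde\mu,\mu)\le c_1\xi(\mu)+c_2$ for all $\mu$, then for $0<\delta\le1$ and $t=(1+\delta/3)^{-1}$,
$$
\mathcal R(\widehat\mu,\mu)\le(1+\delta)\{c_1\xi(\mu)+c_2\}+C\delta^{-2}\sigma^2\kappa\log(k/\alpha). \tag{6}
$$

Theorems 1 and 2 match in the leading constant.

**Corollary 1 (Exact price).** If $\log k=o\{\log(1/\alpha)\}$ and $d=o\{\kappa\log(1/\alpha)\}$, then
$$
\inf_{\widehat\mu}\sup_\mu\{\mathcal R(\widehat\mu,\mu)-\xi(\mu)\}\sim2\sigma^2\kappa\log(1/\alpha),
$$
where the infimum is over all $\alpha$-parsimonious estimators.

### 2.5. Compatibility With Asymptotic Optimality

For $r>0$, define
$$
\Gamma_n=\inf_{\widehat\mu}\ \sup_{\mu:\ \xi(\mu)\ge\sigma^2r}\frac{\mathcal R(\widehat\mu,\mu)}{\xi(\mu)},
$$
again over $\alpha$-parsimonious estimators. Letting $\|\mu_\perp\|\to\infty$ shows that $\Gamma_n\ge1$. Parsimony and uniform asymptotic optimality are compatible precisely when $\Gamma_n\to1$. We use two conditions.

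**Condition (C.1).** $\alpha\to0$ and $\alpha\le k^{-2}$.

**Condition (C.2).** $\chi=O(1)$.

Condition (C.1) places no restriction on the design, and Condition (C.2) places none on $\alpha$.

**Theorem 3 (Asymptotic optimality).**

(i) If $\min(d,q)+\kappa\log(k/\alpha)=o(r)$, then $\Gamma_n\to1$.

(ii) Under Condition (C.1) and $d=o(r)$, we have $\Gamma_n\to1$ if and only if $\kappa\log(1/\alpha)=o(r)$.

(iii) Assume Condition (C.2), and suppose that a candidate of dimension $o\{r+V\log(V/\alpha)\}$ contains a shattered set of size $V$. Then $\Gamma_n\to1$ implies $V\log(V/\alpha)=o(r)$.

(iv) Under Condition (C.1) and $\min(d,q)=O(r)$,
$$
\Gamma_n\asymp1+\gamma_n,\qquad \gamma_n=\sup_{x\in M}\frac{\Pi\big(x,\sigma\sqrt{\log(1/\alpha)}\big)}{\xi(x)+\sigma^2r}.
$$

The assumption $d=o(r)$ in part (ii) corresponds to Condition (C.4) of Zhang et al. (2020). Parts (i), (iii), and (iv) allow $d$ to be arbitrarily larger than the optimal risk.

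### 2.6. Extension to Very Large Candidate Lists

A list can have exponentially many irreducible candidates. For orthogonal predictors, the term $\kappa\log k$ in (6) can then be of order $V^2$ or larger, while the lower bound is of order $V\log(V/\alpha)$. The next result shows that the lower bound has the correct power of $V$.

**Theorem 4 (Arbitrary lists).** Suppose the predictors are orthogonal. For every $t\in(0,1)$ and every nonrandomized pilot $\widetilde\mu$ with finite risk, there is a randomized $\alpha$-parsimonious estimator such that, for all $\mu$,
$$
\mathcal E(\widehat\mu,\mu)\le t^{-1}\mathcal E(\widetilde\mu,t^{1/2}\mu)+\frac{C\sigma^2}{1-t}\,V\log(ed/V)\log^2(V/\alpha).
$$

**Remark 2.** For no list can the last term be smaller than $\sigma^2V\{\log(V/\alpha)/32-1/t\}$. To see this, take the pilot to be least squares on a shattered set of size $V$ and apply Theorem 1(ii).

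## 3. Examples

**Example 1 (Two correlated predictors).** Take the candidates $\{1\}$, $\{2\}$, and $\{1,2\}$, with unit columns and $x_1^{\mathrm T}x_2=\rho$. The farthest points from the origin that lie within unit distance of both lines are on the bisector of the acute angle. Hence $\kappa=2/(1-|\rho|)$.

Let $\rho=1-1/n$, $\alpha=1/n$, and $r=n$. Then $d\log n=o(r)$, but (A.3) below shows that $\Gamma_n$ grows at least like $\log n$. Thus the condition $\phi_nd_n/\xi_n\to0$ does not suffice for any estimator, even with three candidates.

**Example 2 (All subsets).** Let $X^{\mathrm T}X=(1-\rho)I_d+\rho\mathbf 1\mathbf 1^{\mathrm T}$ for a fixed $\rho\in[0,1)$. The point $X\mathbf 1$ is within unit distance of every model that omits one predictor, and these models intersect in $\{0\}$. Together with Lemma 1, this gives
$$
d(1-\rho+\rho d)\le\kappa\le d(1-\rho+\rho d)/(1-\rho).
$$
In the setting of Theorem 3(ii), the sharp condition is therefore $d\log(1/\alpha)=o(r)$ when $\rho=0$, and $d^2\log(1/\alpha)=o(r)$ when $\rho>0$.

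**Example 3 (Lists of equal length).** Assume Condition (C.2). Suppose first that the candidates are the full model and disjoint groups of predictors, such as the groups of Ando and Li (2014). Then $V\le2$, and $q+\log(1/\alpha)=o(r)$ suffices for $\Gamma_n\to1$.

Suppose instead that they are the full model and the $d$ models that omit one predictor. Then $V=d=q-1$. If $q/\alpha\to\infty$, parts (i) and (iii) of Theorem 3 give
$$
\Gamma_n\to1\quad\Longleftrightarrow\quad q\log(q/\alpha)=o(r).
$$
Since $V<q$ always, this is the exact worst-case threshold over lists of length $q$ under Condition (C.2).

**Example 4 (No choice of weights suffices).** The estimator of Theorem 2 need not have the form $P(\widehat w)y$, and this freedom is necessary.

Let $M_1$ be spanned by $d-1$ orthonormal predictors, including $e$. Let $M_2$ be spanned by $x=\rho e+(1-\rho^2)^{1/2}f$, where $f\perp M_1$ is a unit vector and $\rho\in(0,1)$ is fixed. The candidates are $M_1$, $M_2$, the full model $M_3$, and the empty model. Take $\sigma=1$ and $\mu=b^{1/2}e$, with $\alpha\to0$, $\log(1/\alpha)=o(b)$, and $b=o(d)$.

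With $c=w_1+w_3$, the risk of $P(w)y$ is at least $(1-c)^2(1-\rho^2)b+c^2(d-1)$. The risk of $P_2y$ is $(1-\rho^2)b+1$. Hence $\xi(\mu)\sim(1-\rho^2)b$.

If $P(\widehat w)y\in M_1$, its component along $f$ vanishes, so $\widehat w_2(1-\rho^2)^{1/2}x^{\mathrm T}y=-\widehat w_3f^{\mathrm T}\epsilon$. On this event, $P(\widehat w)y$ is within $O_p(1)$ of the line spanned by $P_1y$. The squared distance from $\mu$ to that line is $b-O_p(b^2/d)$.

Every $\alpha$-parsimonious weight choice therefore has a risk ratio with lower limit at least $1/(1-\rho^2)$. Yet $q=4$ and $\kappa=O(1)$, so Theorem 3(i) supplies a parsimonious estimator whose ratio is at most $1+o(1)$.

## 4. Discussions

The compatibility of parsimony and optimality depends on how the candidate models intersect. Nested lists have the smallest possible value of $\kappa$. For other lists, the dimension condition of Zhang et al. (2020) may be more than is needed, exactly what is needed, or insufficient for every estimator.

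Some limits remain. The upper bounds use normal errors, a known variance, and a list fixed in advance. We have not analyzed the numerical approximation of (4), and Theorem 4 is an existence result. Outside Condition (C.1), the orders in Theorems 1 and 2 are shown to match only under Condition (C.2) with $\log k=O\{\log(V/\alpha)\}$. We do not know whether the extra logarithms in Theorem 4 can be removed. Asymptotic normality of the new estimator is not addressed.

## Appendix

### A.1. Proof of Lemma 1

Since $X$ has full rank, intersections of column spaces correspond to intersections of predictor sets. For a set $S$ with column space $M_S$,
$$
\lambda_1\|\beta_{S^c}\|^2\le\mathrm{dist}^2(X\beta,M_S)\le\lambda_2\|\beta_{S^c}\|^2. \tag{A.1}
$$
Let $J$ index the candidates within unit distance of $X\beta$. Choose a minimal subfamily of $\{S_j^c:j\in J\}$ with the same union. Each member contains a predictor that belongs to no other member. These predictors form a shattered set, so the subfamily has at most $V$ members. By (A.1), $\Pi(X\beta,1)\le\chi V$.

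Conversely, let $B$ be shattered with $|B|=V$, and put $\beta=\lambda_2^{-1/2}\mathbf 1_B$. The $V$ candidates that witness the shattering are within unit distance of $X\beta$, and their intersection omits $B$. Hence $\Pi(X\beta,1)\ge V/\chi$.

A point at unit distance from a proper candidate shows that $\kappa\ge1$. For nested candidates, $M(x,1)$ is itself a candidate within unit distance of $x$, so $\kappa=1$.

Finally, for each index set $J$, the set $\{x\in M:\max_{j\in J}\mathrm{dist}(x,M_j)\le1\}$ is compact modulo $\bigcap_{j\in J}M_j$. The squared distance to that intersection attains its maximum on this set. The largest of these finitely many maxima is $\kappa$, so the supremum is attained. ∎

### A.2. Proof of Theorem 1

(i) Let $j\le k$ satisfy $\|N_j\mu\|\le\sigma s$. Model $j$ is correct at the mean $\mu-N_j\mu$, where the event $\{\widehat\mu\notin M_j\}$ has probability at most $\alpha$. By the Neyman–Pearson lemma, its probability at $\mu$ is at most $\Phi(s-z_\alpha)=\varepsilon/k$. A union bound gives $\Pr\{\widehat\mu\in M(P\mu,\sigma s)\}\ge1-\varepsilon$, which proves the inequality. The last assertion follows from Lemma 1 and scaling.

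(ii) Put $h=\lceil V/2\rceil$, $u=\log\{V/(8\alpha)\}$, and $b^2=\sigma^2u/\lambda_2$. Draw $i_1,\ldots,i_h$ from $B$ without replacement. Give these coefficients independent, equally likely values $\pm b$, and set all others to zero.

Condition on the first $h-1$ indices and signs. Let $\beta^0$ be the coefficient vector they define, and let $B_0$ be the rest of $B$. Then $|B_0|\ge V/2$. Each $i\in B_0$ is omitted by a candidate that is correct at $\beta^0$. By (2), the event
$$
F=\{\widehat\beta_i\ne0\text{ for some }i\in B_0\}
$$
has probability at most $\alpha$ at $\beta^0$.

Let $L$ be the likelihood ratio, relative to $\beta^0$, of the mixture over the last index and sign. Put $\rho_{il}=x_i^{\mathrm T}x_l/\lambda_2$, so that $\sum_l\rho_{il}^2\le1$. Since $\cosh(u\rho)\le1+\rho^2e^u$ for $|\rho|\le1$,
$$
E_{\beta^0}L^2=|B_0|^{-2}\sum_{i,l\in B_0}\cosh(u\rho_{il})\le1+\frac{e^u}{|B_0|}\le1+\frac1{4\alpha}.
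$$
By the Cauchy–Schwarz inequality,
$$
\Pr(\widehat\beta_{i_h}\ne0)\le E_{\beta^0}(L1_F)\le\alpha+\{\alpha\,\mathrm{var}_{\beta^0}(L)\}^{1/2}\le3/4.
$$
The same bound holds for each of the $h$ indices by exchangeability. The average of $\mathcal E$ is thus at least $\lambda_1hb^2/4\ge\sigma^2Vu/(8\chi)$. Since $V/\alpha\ge16$, we have $u\ge\log(V/\alpha)/4$. ∎

### A.3. Proof of Lemma 2

Take $\sigma=1$ and write $dY=\mu\,du+dW$. In logarithmic coordinates, (4) reads
$$
d\log\omega_j=g_j^{\mathrm T}dW+\{g_j^{\mathrm T}(\mu-m)-\|g_j\|^2/2\}\,du.
$$
Given $a$, the coefficients are smooth, and they are bounded because $\|m\|\le\|a\|$. Hence there is a unique strong solution on $[t,1]$, with positive weights. Equation (4) involves only $Y$, so the solution is a statistic.

By (3), $\sum_j\omega_jg_j=0$. Thus $\sum_j\omega_j(u)=1$ for all $u$. In particular $\omega_j(1)/\omega_j(t)\le k$, that is,
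$$
\int_t^1g_j^{\mathrm T}dW+\int_t^1\{g_j^{\mathrm T}(\mu-m)-\|g_j\|^2/2\}\,du\le\log k. \tag{A.2}
$$

For $j=k$, the second integrand equals $(\|m-P\mu\|^2-\|a-P\mu\|^2)/2$. The stochastic integral has mean zero, so
$$
E\int_t^1\|m-P\mu\|^2du\le(1-t)E\|a-P\mu\|^2+2\log k.
$$
Since $t^{-1/2}Y(t)\sim\mathrm{Normal}(t^{1/2}\mu,I_n)$, we have $E\|a-P\mu\|^2=t^{-1}\mathcal E(\widetilde\mu,t^{1/2}\mu)$. Jensen's inequality proves the first claim.

Now let $j<k$ be correct, so that $N_j\mu=0$. Put
$$
A=\int_t^1\|N_jm\|^2du,\qquad U=\int_t^1(N_jm)^{\mathrm T}dW,\qquad \lambda=1-t/2.
$$
Then (A.2) becomes $-tU+t\lambda A\le\log k$. Consequently,
$$
\lambda^2A/2\le\lambda U-\lambda^2A/2+t^{-1}\log k.
$$
The exponential supermartingale inequality $E\exp(\lambda U-\lambda^2A/2)\le1$ gives $E\exp(\lambda^2A/2)\le k^{1/t}$. By Jensen's inequality, $(1-t)\|N_j\overline m\|^2\le E(A\mid y)$, and therefore
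$$
E\exp\{\lambda^2(1-t)\|N_j\overline m\|^2/2\}\le k^{1/t}.
$$
Markov's inequality yields $\Pr(\|N_j\overline m\|>\tau)\le\alpha k^{-1/t}\le\alpha/k$. ∎

### A.4. Proofs of Theorem 2 and Corollary 1

By Lemma 2, with probability at least $1-\alpha$ every correct irreducible candidate is within $\tau$ of $\overline m$. On this event, $\widehat\mu$ lies in all of them, and their intersection is $\mathcal A(\mu)$. This proves (2).

Next, $\|\widehat\mu-\overline m\|^2=\Pi(\overline m,\tau)\le\kappa\tau^2$. Lemma 2 and Minkowski's inequality give (5). To obtain (6), square (5) using $(x+z)^2\le(1+\delta/3)x^2+(1+3/\delta)z^2$, and observe from (1) that
$$
\|\mu_\perp\|^2+t^{-1}\mathcal E(\widetilde\mu,t^{1/2}\mu)=t^{-1}\mathcal R(\widetilde\mu,t^{1/2}\mu)\le t^{-1}\{c_1\xi(\mu)+c_2\}.
$$
The result follows because $(1+\delta/3)^2\le1+\delta$, $1-t\ge\delta/4$, and $\kappa\ge1$.

For Corollary 1, (1) gives $\mathcal E-\sigma^2d\le\mathcal R-\xi\le\mathcal E$. For fixed $\varepsilon$, the assumptions imply $(z_\alpha-z_{\varepsilon/k})^2\sim2\log(1/\alpha)$. Theorem 1(i), followed by $\varepsilon\downarrow0$, gives the lower bound. For the upper bound, use the pilot $Py$, for which $\mathcal E=\sigma^2d$. For fixed $t$, (5) gives
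$$
\sup_\mu\mathcal E(\widehat\mu,\mu)\le\{1+o(1)\}\frac{2\sigma^2\kappa\log(1/\alpha)}{(1-t)(1-t/2)^2}.
$$
Now let $t\downarrow0$. ∎

### A.5. Proof of Theorem 3

We first need a pilot. Peng (2026, Theorem 2) bounds the risk of Mallows averaging by $\xi(\mu)+C\sigma^2q$. For completeness, we derive a weaker bound that suffices, using the sample-splitting device of Nemirovski (2000).

Let $\zeta$ be an independent standard normal vector. Then $y_1=y+\delta^{1/2}\sigma\zeta$ and $y_2=y-\delta^{-1/2}\sigma\zeta$ are independent. Let $p$ be the projection of $y_2$ onto the convex hull of $P_1y_1,\ldots,P_qy_1$, and let $Q$ project onto their span. For every $v$ in the hull,
$$
\|p-\mu\|^2-\|v-\mu\|^2\le2(y_2-\mu)^{\mathrm T}(p-v)-\|p-v\|^2\le\|Q(y_2-\mu)\|^2.
$$
Hence $\widetilde\mu=E(p\mid y)$ satisfies
$$
\mathcal R(\widetilde\mu,\mu)\le(1+\delta)\xi(\mu)+(1+\delta^{-1})\sigma^2\min(d,q).
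$$

(i) Insert this pilot into (6) and let $\delta\to0$ slowly enough.

(ii) Write $\ell=\log(1/\alpha)$. Under Condition (C.1), $\log k\le\ell/2$, so sufficiency follows from (i). Also $z_{1/(2k)}\le(2\log k)^{1/2}\le\ell^{1/2}$ and $z_\alpha\sim(2\ell)^{1/2}$. For large $n$, Theorem 1(i) therefore applies with $\varepsilon=1/2$ and $s^2\ge\ell/6$. Taking $\|\mu_\perp\|^2=\sigma^2r$ gives
$$
\Gamma_n\ge\frac{r+\kappa\ell/12}{r+d}, \tag{A.3}
$$
which proves necessity.

(iii) Let $v$ be the dimension of the candidate in question. Use Theorem 1(ii) with $\|\mu_\perp\|^2=\sigma^2r$. That candidate is correct at the resulting mean, so
$$
\Gamma_n\ge\frac{r+V\log(V/\alpha)/(32\chi)}{r+v}.
$$
Since $v=o\{r+V\log(V/\alpha)\}$, the claim follows.

(iv) For $x\in M$, apply Theorem 1(i) as in (ii), at $\mu=6^{-1/2}x+\mu_\perp$ with $\|\mu_\perp\|^2=\sigma^2r$. The risk is at least $\Pi(x,\sigma\ell^{1/2})/12$, while $\sigma^2r\le\xi(\mu)\le\xi(x)+\sigma^2r$. Hence $\Gamma_n\ge\max(1,\gamma_n/12)$.

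For the upper bound, use the pilot with $\delta=1$ and take $t=1/2$. Then $\tau=K\sigma\ell^{1/2}$ with $1\le K^2\le22$. By scaling and (1),
$$
\|\widehat\mu-\overline m\|^2=K^2\Pi(\overline m/K,\sigma\ell^{1/2})\le K^2\gamma_n\{\xi(\overline m)+\sigma^2r\}.
$$
Since $I_n-P(w)$ has operator norm at most one, $\xi(\overline m)\le2\xi(\mu)+2\|\overline m-P\mu\|^2$. Lemma 2 and $\log k\le\min(d,q)$ give $\mathcal E(\overline m,\mu)=O\{\xi(\mu)+\sigma^2r\}$ uniformly in $\mu$. Combining these bounds yields $\Gamma_n=O(1+\gamma_n)$. ∎

### A.6. Proof of Theorem 4

Scale the columns so that $X^{\mathrm T}X=I_d$, and choose units so that $\sigma^2=1-t$. With $Y$ and $a$ as in Section 2.4, put
$$
b=X^{\mathrm T}a,\qquad z=X^{\mathrm T}\{Y(1)-Y(t)\}/(1-t)=\beta+\zeta.
$$
Here $\zeta$ is standard normal and independent of $Y(t)$. Let $f_\mu$ be the density of the data $o=(Y(t),z)$.

Let $\mathcal D$ consist of all unions of the sets $S_j^c$. It contains $U(\mu)=\mathcal A(\mu)^c$ for every $\mu$. Its VC dimension is $V$, so $|\mathcal D|\le(ed/V)^V$ by the lemma of Sauer (1972).

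We shall choose $\widehat D\in\mathcal D$ and set $\widehat\beta_i=b_i1(i\notin\widehat D)$. Then
$$
\|\widehat\beta-\beta\|^2=\|b-\beta\|^2+\sum_{i\in\widehat D}(2b_i\beta_i-b_i^2).
$$
With $\Delta=C\log|\mathcal D|\log^2(V/\alpha)$, it suffices to find a randomized rule such that, for every $\mu$,
$$
\Pr\nolimits_\mu\{U(\mu)\not\subseteq\widehat D\}\le\alpha,\qquad E_\mu\sum_{i\in\widehat D}(2b_i\beta_i-b_i^2)\le\Delta. \tag{A.4}
$$

*Reduction to two priors.* The randomized rules form a convex, weak* compact subset of $(L^\infty)^{|\mathcal D|}$. Both left sides in (A.4) are affine and weak* continuous in the rule, because $E_\mu\|b\|^2<\infty$. By compactness, it is enough to satisfy any finite collection of the constraints. By the separation theorem, this is possible if every convex combination of them can be satisfied.

It is therefore enough to take two finitely supported priors $\pi'$ and $\pi$, and to find one rule that satisfies the first inequality on average under $\pi'$ and the second on average under $\pi$.

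*The rule.* Let $f$ and $f'$ be the marginal densities of $o$ under $\pi$ and $\pi'$. Given $o$, run a Poisson process of rate $h=f'(o)/f(o)$. Mark its points with independent sets $U(\mu')$, where $\mu'$ is drawn from the posterior under $\pi'$. Let $D_s$ be the union of the marks up to time $s$. Set $\nu=V/\alpha$ and $\widehat D=D_\nu$.

*The first inequality.* In any collection of members of $\mathcal D$, at most $V$ contain an element that lies in no other member, since such elements form a shattered set.

Under $\pi'$, given $o$ and the number $K$ of points up to time $\nu$, the set $U(\mu)$ and the $K$ marks are independent and identically distributed. By symmetry, the conditional probability that $U(\mu)\not\subseteq D_\nu$ is at most $V/(K+1)$. This is the leave-one-out argument for intersection-closed classes (see Helmbold, Sloan, and Warmuth 1990). Since $E\{(K+1)^{-1}\mid o\}\le(\nu h)^{-1}$, the unconditional probability is at most
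$$
\frac V\nu\int\frac{f}{f'}\,f'=\alpha.
$$

*The second inequality.* All expectations are now under $\pi$. Put $\overline\beta=E(\beta\mid o)$. Marks containing $i$ arrive at rate
$$
h_i(o)=\sum_{\mu':\,i\in U(\mu')}\pi'(\mu')f_{\mu'}(o)/f(o).
$$
Every $\mu'$ in this sum has $i$th coefficient zero, so $\partial\log f_{\mu'}/\partial z_i=-z_i$. Also $\partial\log f/\partial z_i=\overline\beta_i-z_i$. Hence $\partial h_i/\partial z_i=-\overline\beta_ih_i$. Define
$$
\Psi_i=\int_0^\nu\Pr(i\in D_s\mid o)\frac{ds}s=\int_0^\nu(1-e^{-sh_i})\frac{ds}s.
$$
Then $\partial\Psi_i/\partial z_i=-\overline\beta_i\Pr(i\in D_\nu\mid o)$, which is bounded. Since $b$ does not depend on $z$, Gaussian integration by parts gives
$$
E\sum_{i\in D_\nu}b_i\beta_i=-E\sum_{i=1}^db_i\zeta_i\Psi_i=-E\int_0^\nu\sum_{i\in D_s}b_i\zeta_i\,\frac{ds}s. \tag{A.5}
$$
Let $T$ be the time of the first point, and put
$$
G=\max\{0,\log(\nu/T)\},\qquad H=\max_{D\in\mathcal D}\Big|\sum_{i\in D}b_i\zeta_i\Big|\Big/\|b_D\|,
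$$
with $0/0=0$. The sets $D_s$ increase with $s$ and are empty before $T$. The right side of (A.5) is thus at most $E(GH\|b_{D_\nu}\|)$. It follows that
$$
E\sum_{i\in D_\nu}(2b_i\beta_i-b_i^2)\le E(G^2H^2)\le(EG^4\,EH^4)^{1/2}.
$$
Given $b$, $H$ is a maximum of at most $|\mathcal D|$ absolute standard normal variables, so $EH^4\le C\log^2|\mathcal D|$. Since $Eh=1$, we have $\Pr(G>g)\le\nu e^{-g}$ for $g\ge0$, so $EG^4\le C\log^4\nu$. These moment bounds also justify the interchange of integrals in (A.5). This proves the second inequality and the theorem. ∎
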